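\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}

\title[Tipping Points in Green Technology Adoption]{Tipping Points and the Limits of Uniqueness in a Brownian Equilibrium Model of Green Technology Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dammann and Ferrari showed that, under a single-crossing condition, an industry with capped emissions has a unique stationary equilibrium in which firms turn green at a threshold. This paper determines how far that result extends in their case study with Brownian technology shocks. Existence of a threshold equilibrium, uniqueness among all investment rules, and continuity of adoption in the cap each hold for all admissible values of the remaining parameters if and only if the drifts and volatilities satisfy one explicit inequality. Under this inequality, a higher income tax on polluters always delays adoption. Whenever it fails, we construct a demand elasticity, costs and an entry distribution with a continuum of equilibria. Near this economy, an arbitrarily small change in the cap, the subsidy or the tax moves the share of entrants that ever adopt from nearly zero to nearly one. Although at most countably many admissible caps have several equilibria, the welfare maximizing cap is one of them on an open set of parameters.
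\end{abstract}

\maketitle

\section{Introduction}

We study the reach of the existence and uniqueness theorem of \citet{DF} for a competitive industry with an endogenous carbon price. In their Brownian case study, we identify exactly the technologies for which it holds at all admissible parameter values, and we construct a counterexample for every other technology.

The model belongs to the tradition of \citet{Hop} and \citet{Miao}. Firms enter freely, face idiosyncratic technology shocks, and pay for their emissions until they make an irreversible green investment. Free entry fixes the carbon price, and the cap fixes the mass of polluters. Its distinctive feature is that the investment also changes the law of the firm's technology: the drift and volatility switch from $(\mu_1,\sigma_1)$ to $(\mu_2,\sigma_2)$. Dammann and Ferrari assume that the net flow gain from investing changes sign once (their Assumption 3.1). They leave open which coefficients guarantee this, even in the case study, and they examine taxes, subsidies and the optimal cap numerically.

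Let $q$ be the sum of the interest rate and the death rate of firms, and let $\alpha_1>0>-\beta_1$ be the roots of $\frac12\sigma_1^2x^2+\mu_1x=q$. We show that the dividing line is
\begin{equation}\label{D}\tag{D}
\mu_1-\mu_2\ \ge\ \tfrac12\max\big\{\alpha_1(\sigma_2^2-\sigma_1^2),\ \beta_1(\sigma_1^2-\sigma_2^2)\big\}.
\end{equation}
This inequality says that no nonnegative increasing profit flow is worth more under the green dynamics than under the polluting ones. If it holds, single crossing is automatic, and the equilibrium is unique whenever the entry cost lies in the admissible range. Moreover, a higher income tax on polluters always raises the investment threshold. Dammann and Ferrari observed this effect in their calibration.

Condition \eqref{D} is restrictive. It fails if the green technology grows faster, and also if it grows equally fast with any other volatility. For every pair of technologies that violates it, we choose the remaining parameters so that the economy is at a \emph{tipping point}. There, firms are indifferent about investing at one isolated technology level, far below the usual threshold. Since diffusions hit points, a large share of firms passes through this level. The result is a continuum of equilibria, whose adoption probabilities can cover any prescribed compact subinterval of $(0,1)$. A slightly looser cap selects the bottom of the range. A slightly tighter cap, higher subsidy or higher tax on polluters selects the top, and then no threshold equilibrium exists. The carbon price is continuous throughout.

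At most countably many admissible caps have several equilibria. This does not make them negligible once the cap is chosen optimally. For the regulator of Dammann and Ferrari, we find an open set of parameters on which the optimal cap is exactly a tipping point. Unless firms then play the equilibrium that the regulator prefers, no optimal cap exists.

We now comment on the methods and on earlier work. For the single firm we use known tools: the fundamental solutions as in \citet{Alv}, the martingale argument of \citet{BL}, the concave majorants of \citet{DK}, and the factorization of the resolvent, whose use in real options is developed by \citet{BoL}. For a given reward, \citet{Vil} gives sufficient conditions for a threshold rule to be optimal, and \citet{AS} give necessary and sufficient ones. Here the reward is itself generated by a second diffusion, and we ask for a condition on the two diffusions alone. Investments that change the volatility or the drift are studied by \citet{AlSt} and \citet{Kwon}. Disconnected stopping regions are also known; see \citet{DMV}, \citet{DFMM} and \citet{MS}. These papers concern a single decision maker.

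On the aggregate level, we solve for price, distribution and entry rate in turn, as \citet{DF} do. In mean field games of stopping, \citet{Ber} shows the need for mixed solutions, and \citet{Nutz} obtains multiple equilibria from the interaction between players. Our multiplicity has a different source, since all equilibria present each firm with the same problem. To our knowledge, the characterization by \eqref{D}, the sign of the tax effect, and the result on the regulator are new.

Section \ref{sec:model} recalls the model. Section \ref{sec:firm} treats the single firm and Section \ref{sec:eq} the equilibrium. Section \ref{sec:policy} turns to taxes and to the regulator, and Section \ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{The Model}\label{sec:model}

The setting is that of \citet[Section 5]{DF}, except that firms may use any stopping time.

\subsection*{Firms}
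The technology of a polluting firm follows $dZ_t=\mu_1dt+\sigma_1dW_t$. That of a green firm has coefficients $(\mu_2,\sigma_2)$. Here $\mu_i\in\mathbb R$ and $\sigma_i>0$. A firm exits at the time $\zeta$ at which its technology hits zero, and it dies independently at rate $\eta>0$. The interest rate is $r>0$, and $q=r+\eta$.

Given the cap $E>0$, a firm with technology $z$ and capital $k$ produces $y=\Theta zk$, where $\Theta=\theta e^{-\rho(E-\overline E)}$. It sells at the price $y^{-\varepsilon}$, with $\varepsilon\in(0,1)$. A polluter emits $\lambda y$ and pays $c_p$ per unit emitted. Capital depreciates at rate $\delta$. The constants $\theta,\rho,\overline E,\lambda,\delta$ are positive, and the income tax rates of polluting and green firms are $\tau_1,\tau_2\in[0,1)$. Put
\[
\gamma=\frac{1-\varepsilon}{\varepsilon},\qquad \delta_i=\delta+\frac r{1-\tau_i},\qquad
a_i=(1-\tau_i)\varepsilon\Big(\frac{(1-\varepsilon)\Theta}{\delta_i}\Big)^{\gamma},\qquad s=\frac{c_p\lambda\Theta}{\delta_1}.
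\]
With capital chosen optimally, the two profit flows and the output of a polluter are
\begin{equation}\label{profits}
\pi_1(z)=a_1\Big(\frac z{1+sz}\Big)^{\gamma},\qquad \pi_2(z)=a_2z^\gamma,\qquad
y(z)=\Big(\frac{(1-\varepsilon)\Theta}{\delta_1}\,\frac z{1+sz}\Big)^{\gamma+1}.
\end{equation}
Dammann and Ferrari assume $\tau_1\ge\tau_2$. Our general results do not need this, and all our examples can be chosen to satisfy it.

\subsection*{Green Technology Adoption}
Investment costs $I-\kappa>0$, where $\kappa\geq0$ is a subsidy. We fix a filtered probability space that carries $W$, the initial level $Z_0$, and an independent uniform variable known at time zero. A \emph{rule} is a stopping time $T$ with values in $[0,\zeta)\cup\{\infty\}$. Rules that agree almost surely are identified. For $0\le x<b$ let
\[
T_{x,b}=\inf\{t<\zeta: Z_t\notin(x,b)\},\qquad T_b=T_{0,b}.
\]
We call $T_b$ a \emph{threshold rule}. Let $\cL_i=\frac12\sigma_i^2\partial_{zz}+\mu_i\partial_z$, and let $R_if(z)$ be the expectation of $\int_0^\zeta e^{-qt}f(Z_t)dt$ under the coefficients $(\mu_i,\sigma_i)$, starting from $z$. We measure values in units of $a_2$ and write
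\[
a=\frac{a_1}{a_2},\qquad \iota=\frac{I-\kappa}{a_2},\qquad \pi(z)=a\Big(\frac z{1+sz}\Big)^\gamma,\qquad \Phi=R_2z^\gamma .
\]
The value of a polluter is then
\begin{equation}\label{V}
V(z)=\sup_T\E_z\Big[\int_0^{T\wedge\zeta}e^{-qt}\pi(Z_t)dt+e^{-qT}\big(\Phi(Z_T)-\iota\big)\mathbf 1_{\{T<\infty\}}\Big].
\end{equation}
By the strong Markov property, $V=R_1\pi+u$, where
\[
u(z)=\sup_T\E_z\big[e^{-qT}G(Z_T);\,T<\infty\big],\qquad G=F_s-\iota,\qquad F_s=\Phi-R_1\pi .
\]

\subsection*{New Entrants and the Entry Cost}
An entrant pays $c_e$ and draws $Z_0$ from the uniform law $\xi$ on $[\zl,\zu]$, where $0<\zl<\zu$. Set $\chi=c_e/a_2$ and $\cV(s)=\int V\,d\xi$. An \emph{economy} is a choice of all parameters except $c_p$. It is \emph{admissible} if
\[
\lim_{s\to\infty}\cV(s)<\chi<\cV(0).
\]
This is Assumption 4.1 of \citet{DF}, with its first inequality made strict so that the carbon price is positive.

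\subsection*{The Notion of Equilibria}
For an entrant that uses the rule $T$, define
\[
m_T(B)=\E_\xi\int_0^{T\wedge\zeta}e^{-\eta t}\mathbf 1_B(Z_t)\,dt,\qquad p(T)=\E_\xi\big[e^{-\eta T}\big].
\]
With entry rate $N$, the stationary distribution of polluters is $\nu=Nm_T$. The \emph{adoption probability} $p(T)$ is the share of entrants that ever become green.

\begin{definition}
An equilibrium consists of a price $c_p>0$, a rule $T$ and an entry rate $N>0$ such that $T$ is optimal for an entrant, $\cV(s)=\chi$, and $\lambda\int y\,d\nu=E$. It is a threshold equilibrium if $T$ is a threshold rule.
\end{definition}

Every equilibrium in the sense of \citet[Definition 2.1]{DF} is a threshold equilibrium.

\section{The Single-Firm Investment Problem}\label{sec:firm}

Let $\alpha_i>0>-\beta_i$ be the roots of $\frac12\sigma_i^2x^2+\mu_ix-q$. Evaluating the second polynomial at the roots of the first shows that
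\begin{equation}\label{Droots}
\eqref{D}\quad\Longleftrightarrow\quad \alpha_2\ge\alpha_1\ \text{ and }\ \beta_2\le\beta_1 .
\end{equation}
We write $\psi(z)=e^{\alpha_1z}-e^{-\beta_1z}$ and $\varphi(z)=e^{-\beta_1z}$. The \emph{single-crossing condition} asks that $(q-\cL_1)G$ be negative on $[0,\tilde z)$ and positive on $(\tilde z,\infty)$ for some $\tilde z>0$. From $z<b$, the rule $T_b$ earns the option value $\psi(z)G(b)/\psi(b)$, so an optimal threshold maximizes $G/\psi$. Our examples arise from ties in this maximization.

\begin{definition}
A pair $0<x<b$ is a double trigger if $G/\psi$ attains a positive global maximum exactly at $x$ and $b$, with negative second derivative at both points.
\end{definition}

The function $F^\circ=(R_2-R_1)z^\gamma$ is the gain from changing only the dynamics. We say that it has a \emph{hump} if
\begin{equation}\label{H}\tag{H}
M:=\sup_{z\ge0}F^\circ(z)>\max\Big\{0,\ \limsup_{z\to\infty}F^\circ(z)\Big\}.
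\end{equation}
The results of this section are proved in Appendix \ref{app:firm}.

\begin{theorem}\label{thm:firm}
(i) If \eqref{D} holds, the single-crossing condition holds for all $\gamma,a,s,\iota>0$. Moreover, $G/\psi$ has a unique maximizer $b$, and $T_b$ is the only optimal rule from every $z>0$.

(ii) If \eqref{D} fails, then \eqref{H} holds for some $\gamma>0$.

(iii) Assume \eqref{H} and $a=1$. There is $\hat z>0$ such that, for almost every sufficiently small $s>0$, some cost $\iota_s>0$ produces a double trigger with $x_s<\hat z<b_s$. As $s\to0$, we have $\iota_s\to M$ and $b_s\to\infty$.
\end{theorem}

The numerical study of Dammann and Ferrari uses $\varepsilon=1/2$, that is, $\gamma=1$. Double triggers occur for this elasticity too, and they are not confined to low carbon prices.

\begin{proposition}\label{prop:half}
Let $\gamma=1$.

(i) If $0<\mu_1\le\mu_2$, $\sigma_2\le\sigma_1$ and $(\mu_1,\sigma_1)\ne(\mu_2,\sigma_2)$, then \eqref{H} holds.

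(ii) Fix $q,\mu_1,\mu_2,\sigma_1>0$. If $\sigma_2$ is small enough, then for every $a\in(0,1]$ and almost every $s>0$ some cost $\iota>0$ produces a double trigger.
\end{proposition}

For instance, if $\gamma=1$, $\mu_1=\mu_2=\mu>0$ and $\sigma_2<\sigma_1$, then $F^\circ(z)=\mu q^{-2}(e^{-\beta_1z}-e^{-\beta_2z})$. The two triggers then reflect two motives. At the upper one, a large firm invests to save on its carbon bill. At the lower one, a weak firm invests because the steadier technology protects it from exit.

\section{A Continuum of Firms and Market Equilibrium}\label{sec:eq}

We begin with what remains true without any condition on the coefficients. The proofs for this section are in Appendix \ref{app:eq}.

\begin{proposition}\label{prop:gen}
(i) Every admissible economy has an equilibrium. The carbon price is the same in all equilibria, and each rule that is optimal for an entrant at this price belongs to exactly one equilibrium.

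(ii) Among admissible economies, lowering the cap or raising the subsidy weakly raises the carbon price and makes each firm invest weakly earlier, whichever equilibria are selected.

(iii) With the other parameters fixed, the equilibrium is unique for all but countably many admissible caps.
\end{proposition}

\subsection*{Tipping Points}
The exceptional caps can carry almost the whole response of adoption to policy.

\begin{definition}
A tipping point is an admissible economy that has, at its equilibrium price, a double trigger $(x,b)$ with $x<\zl$ and $\zu<b$.
\end{definition}

Let $\alpha_\eta>0>-\beta_\eta$ be the roots of $\frac12\sigma_1^2x^2+\mu_1x-\eta$.

\begin{theorem}\label{thm:tip}
(i) At a tipping point, the equilibrium rules are exactly the rules $T\le T_b$ that invest only at $x$ or $b$. Their adoption probabilities fill a nondegenerate interval $[p^-,p^+]$, where
\begin{equation}\label{bounds}
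p^-=p(T_b)\le e^{-\alpha_\eta(b-\zu)},\qquad p^+=p(T_{x,b})\ge e^{-\beta_\eta(\zu-x)} .
\end{equation}

(ii) From a tipping point, every sufficiently small decrease of the cap, or increase of the subsidy, leads to an admissible economy with a unique equilibrium. This is not a threshold equilibrium, and its adoption probability tends to $p^+$ as the change vanishes. The opposite changes lead to an admissible economy whose unique equilibrium is a threshold equilibrium, with adoption probability tending to $p^-$. The carbon price is continuous at the tipping point.

(iii) Fix any $r,\eta,\mu_i,\sigma_i$ that violate \eqref{D}, and any elasticity for which \eqref{H} holds. For every $\omega>0$ there is a tipping point with these values, with $\tau_1=\tau_2$, and with $p^-<\omega$ and $p^+>1-\omega$.
\end{theorem}

\begin{remark}
The example in (iii) has a low carbon price and a narrow entry interval. Neither is needed for a jump. By Lemma \ref{lem:price}, every double trigger with $s>0$, including those of Proposition \ref{prop:half}(ii), gives a tipping point for every entry interval inside $(x,b)$. In particular, in Theorem \ref{thm:firm}(iii) we may fix any interval with $\zl\ge\hat z$, however wide. Then $p^+\ge e^{-\beta_\eta\zu}$, while $p^-\to0$ as $s\to0$.
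\end{remark}

\subsection*{The Exact Range of Existence and Uniqueness}
Our main result combines the two sides.

\begin{theorem}\label{thm:main}
Fix $r,\eta>0$ and the coefficients $\mu_i,\sigma_i$, and let all other parameters vary. The following are equivalent.
\begin{enumerate}
\item[(a)] Inequality \eqref{D} holds.
\item[(b)] The single-crossing condition holds in every economy at every positive carbon price.
\item[(c)] Every admissible economy has a threshold equilibrium.
\item[(d)] Every admissible economy has a unique equilibrium.
\item[(e)] For all values of the other parameters and every selection of equilibria, the adoption probability is continuous on the set of admissible caps.
\end{enumerate}
\end{theorem}

\begin{remark}
In the $(\mu_2,\sigma_2^2)$-plane, \eqref{D} describes a cone with apex $(\mu_1,\sigma_1^2)$. The base case of \citet{DF} is this apex. Six of the eight variations in their Table 2 leave the cone, and four of them fall under Proposition \ref{prop:half}(i). This does not contradict their tables, for which they checked single crossing. Our examples use other investment and entry costs.
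\end{remark}

\section{Taxes and the Choice of the Cap}\label{sec:policy}

The two theorems of this section are proved in Appendix \ref{app:policy}.

\subsection{Sensitivity with respect to the Tax on Polluters}
A higher $\tau_1$ lowers the profits of polluters, which favors adoption. It also lowers the equilibrium carbon price, which works against adoption. Free entry makes the two effects cancel on average. Since emissions grow faster in $z$ than profits do, the net effect hurts small firms and benefits large ones. Its impact on adoption therefore depends on which firms are at the margin.

\begin{theorem}\label{thm:tax}
(i) Assume \eqref{D}. If two admissible economies differ only in $\tau_1$, the one with the higher tax has a strictly higher threshold and a strictly lower adoption probability.

(ii) Fix $r,\eta,\mu_i,\sigma_i$ that violate \eqref{D}, and let $\omega>0$. There are two admissible economies with unique equilibria that differ only in $\tau_1$, by less than $\omega$, such that the adoption probability is below $\omega$ under the lower tax and above $1-\omega$ under the higher tax.
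\end{theorem}

\subsection{A Welfare Maximizing Regulator}
The regulator of \citet[Section 5.2]{DF}, with the quadratic damages used there, maximizes
\[
\Omega=Y-rK-\Gamma E^2,\qquad Y=\int y\,d\nu,\qquad K=\int\frac{y(z)}{\Theta z}\,\nu(dz),
\]
where $\Gamma>0$. We take the maximum over all caps $E>0$ and all equilibria at these caps.

\begin{theorem}\label{thm:reg}
Fix $r,\eta,\mu_i,\sigma_i$ that violate \eqref{D}. In the space of $\Gamma$ and all parameters other than the cap, there is an open set, containing a point with these values, on which the following holds.
\begin{enumerate}
\item[(i)] There is a unique optimal cap $E^\dagger$, and the economy with this cap is a tipping point.
\item[(ii)] Among the equilibria at $E^\dagger$, only the one with rule $T_{x,b}$ attains the maximum. If any other equilibrium is selected at $E^\dagger$, the supremum of welfare over caps is not attained.
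\end{enumerate}
The set can be chosen so that welfare at $E^\dagger$ is positive under $T_{x,b}$ and negative under $T_b$.
\end{theorem}

Investment at the lower trigger removes the least productive polluters, and so the capital used per unit of output drops discontinuously. The regulator would like a looser cap, and relaxes it as far as possible without losing this gain.

\section{Conclusion}\label{sec:concl}

In the Brownian model, the conclusions of Dammann and Ferrari hold at all admissible parameter values exactly when adoption brings no advantage in the dynamics of technology, in the sense of \eqref{D}. Any such advantage, however small, produces tipping points for suitable demand and costs. Near them, the carbon price varies continuously while adoption jumps, the tax on polluters has the opposite effect, and optimal policy can lead to a cap at which the equilibrium is indeterminate. The characterization lets the elasticity vary. For a fixed elasticity, we have given sufficient conditions on each side only.

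\appendix

\section{Technical Preliminaries}

Let $X_i,Y_i$ be independent exponential variables with rates $\alpha_i,\beta_i$. We have
\begin{equation}\label{factor}
q-\cL_i=q\Big(1-\frac{\partial_z}{\alpha_i}\Big)\Big(1+\frac{\partial_z}{\beta_i}\Big),\qquad
\frac{\mu_i}q=\frac1{\alpha_i}-\frac1{\beta_i},\qquad \frac{\sigma_i^2}{2q}=\frac1{\alpha_i\beta_i}.
\end{equation}
Let $f$ be continuous with polynomial growth. Then $U(z)=\E f(z+X_i)$ solves $U-U'/\alpha_i=f$, and $K_iU(z):=\E[U(z-Y_i);Y_i<z]$ solves $g+g'/\beta_i=U$ with $g(0)=0$. By It\^o's formula,
\begin{equation}\label{rep}
qR_if(z)=K_iU(z)=\E\big[f(z+X_i-Y_i);\,Y_i<z\big].
\end{equation}
Under \eqref{D} we can couple $X_2\le X_1$ and $Y_2\ge Y_1$, so $R_2f\le R_1f$ for all such $f$ that are nonnegative and increasing. Theorem \ref{thm:firm}(ii) gives the converse. This justifies the reading of \eqref{D} in the introduction.

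Let $S'(z)=e^{(\alpha_1-\beta_1)z}$ and $\mathfrak m=2/(\sigma_1^2S')$ be the scale and speed densities of $Z$, so that $(f'/S')'=\mathfrak m\,\cL_1f$. For $f\in C^2$, set $\cA[f]=(f\psi'-f'\psi)/S'$. Then
\begin{equation}\label{A}
\Big(\frac f\psi\Big)'=-\frac{S'}{\psi^2}\,\cA[f],\qquad \cA[f]'=\mathfrak m\,\psi\,(q-\cL_1)f .
\end{equation}
A function is \emph{$\psi$-concave} if it is a concave function of $\psi(z)$.

\begin{lemma}\label{lem:conc}
Let $f$ be continuous, nondecreasing, of polynomial growth, and positive on $(0,\infty)$. Then $Q=R_1f$ satisfies $(Q/\psi)'<0$ and $(Q'/\psi')'<0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{A}, $\cA[Q](z)=\int_0^z\mathfrak m\psi f>0$, which gives the first claim. Since $q\mathfrak m\psi=(\psi'/S')'$, we also have $q\cA[Q]\le f\cdot(\psi'/S'-\psi'(0))$. Hence
\[
\Big(\frac{Q'}{\psi'}\Big)'=\frac{\mathfrak m}{(\psi'/S')^2}\Big(q\cA[Q]-f\frac{\psi'}{S'}\Big)<0.\qedhere
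\]
\end{proof}

The lemma applies to $R_1\pi$ and to $\partial_sF_s=a\gamma R_1\big(z/(1+sz)\big)^{\gamma+1}$. The next lemma is a version of the argument of \citet{BL} that identifies all optimal rules.

\begin{lemma}\label{lem:ver}
Let $w=\ell\psi+n\varphi$ with $\ell>0$ and $n\ge0$. Suppose that $w\ge G$ on $[0,\infty)$ and that $C=\{w=G\}$ is nonempty. Put $b=\max C$. Put $x=\min C$ if $n>0$, and $x=0$ if $n=0$. For a starting point $z\in(x,b)$ we have $u(z)=w(z)$, and $T$ is optimal if and only if $T\le T_{x,b}$ and $Z_T\in C$ on $\{T<\infty\}$.
\end{lemma}

\begin{proof}
The set $C$ is a compact subset of $(0,\infty)$, because $G(0)<0$ and $G$ grows polynomially. The process $\Lambda_t=e^{-q(t\wedge\zeta)}w(Z_{t\wedge\zeta})$ is a nonnegative martingale. So every rule earns at most $\E_z[\Lambda_T;T<\infty]\le w(z)$. For a rule as in the statement, $\Lambda_{t\wedge T}$ is bounded, and it tends to zero on $\{T=\infty\}$, an event that is null unless $n=0$. Such a rule therefore earns $w(z)$.

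Conversely, let $T$ be optimal. Then $Z_T\in C$ on $\{T<\infty\}$. Define
\[
\tilde w=\min\big\{w,\ w(b)\varphi/\varphi(b),\ w(x)\psi/\psi(x)\big\},
\]
omitting the last term if $n=0$. We have $\tilde w=w$ on $[x,b]$ and $\tilde w<w$ elsewhere. The corresponding process $\tilde\Lambda$ is a minimum of nonnegative martingales, hence a supermartingale. For each $t$,
\[
w(z)=\E_z[\tilde\Lambda_T;T<\infty]\le\E_z\tilde\Lambda_{T\wedge t}\le\E_z\Lambda_{T\wedge t}=w(z).
\]
Thus $Z$ stays in $[x,b]$ up to time $T\wedge\zeta$. A Brownian motion with drift crosses a level immediately after reaching it, so $T\le T_{x,b}$.
\end{proof}

\section{Single-Firm Optimal Investment Problem}\label{app:firm}

\subsection{Proof of Theorem \ref{thm:firm}(i)}

\textit{Step 1: single crossing.} Put $U(z)=\E(z+X_2)^\gamma$ and $g=q\Phi=K_2U$. By \eqref{Droots}, $\vartheta=\beta_2/\beta_1$ lies in $(0,1]$, and $c=1/\alpha_1-1/\alpha_2\ge0$. We have
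\[
U'=\alpha_2(U-z^\gamma),\qquad g'=\beta_2(U-g)=K_2U'+\beta_2U(0)e^{-\beta_2z}.
\]
Hence $g+g'/\beta_1=\vartheta U+(1-\vartheta)g$. Apply $1-\partial_z/\alpha_1=(1-\partial_z/\alpha_2)-c\,\partial_z$ and use \eqref{factor} to get
\begin{equation}\label{key}
(q-\cL_1)\Phi=\vartheta\big(z^\gamma-cU'\big)+(1-\vartheta)\Big(K_2z^\gamma-\frac{\beta_2}{\alpha_2}U(0)e^{-\beta_2z}-cg'\Big).
\end{equation}
We divide by $z^\gamma$ and examine each term as $z$ increases.
\begin{itemize}
\item $U/z^\gamma=\E(1+X_2/z)^\gamma$ decreases to $1$, so $U'/z^\gamma$ decreases to $0$.
\item $K_2z^\gamma/z^\gamma=\E(1-Y_2/z)_+^\gamma$ increases to $1$, and $e^{-\beta_2z}/z^\gamma$ decreases to $0$.
\item $U'/U=\alpha_2(1-z^\gamma/U)$ decreases, so $U$ is log-concave. Therefore $g/U=\E[U(z-Y_2)/U(z);Y_2<z]$ increases to $1$. It follows that $g'/z^\gamma=\beta_2(1-g/U)\,U/z^\gamma$ decreases to $0$.
\end{itemize}
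So $z^{-\gamma}(q-\cL_1)\Phi$ is nondecreasing with limit $1$. Consequently
\[
z^{-\gamma}(q-\cL_1)G=z^{-\gamma}(q-\cL_1)\Phi-a(1+sz)^{-\gamma}-q\iota z^{-\gamma}
\]
increases strictly from $-\infty$ to $1$. By \eqref{key}, $(q-\cL_1)G(0)\le-q\iota<0$ as well. This proves single crossing.

\textit{Step 2: verification.} We argue directly, since $\pi_2$ is unbounded. By \eqref{A}, $\cA[G]$ starts at $-\iota\psi'(0)<0$, decreases on $(0,\tilde z)$, and then increases strictly to $\infty$. It has a unique zero $b>\tilde z$. Thus $G/\psi$ increases strictly up to $b$ and then decreases strictly to $0$. In particular $\ell=G(b)/\psi(b)>0$.

Let $w=\ell\psi$ on $[0,b]$ and $w=G$ on $[b,\infty)$. This function is $C^1$ and piecewise $C^2$, with derivatives of polynomial growth. By It\^o's formula, any rule $T$ earns
\[
w(z)-\E_z\int_0^{T\wedge\zeta}e^{-qt}(q-\cL_1)G(Z_t)\mathbf 1_{\{Z_t>b\}}dt-\E_z\big[e^{-qT}(w-G)(Z_T);T<\infty\big].
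\]
Both subtracted terms are nonnegative. They vanish together exactly when $T$ never stops below $b$ and $Z$ spends no time above $b$ before $T\wedge\zeta$, that is, when $T=T_b$. \qed

\subsection{Proof of Theorem \ref{thm:firm}(ii)}

By \eqref{factor}, $X_i-Y_i$ has mean $\mu_i/q$ and second moment $\sigma_i^2/q+2\mu_i^2/q^2$. Apply Taylor's formula in \eqref{rep} on $\{X_i+Y_i\le z/2\}$. The complement contributes an exponentially small term, so as $z\to\infty$,
\[
q^2F^\circ(z)=\gamma(\mu_2-\mu_1)z^{\gamma-1}+\frac{\gamma(\gamma-1)}2\Big(\sigma_2^2-\sigma_1^2+\frac{2(\mu_2^2-\mu_1^2)}q\Big)z^{\gamma-2}+O(z^{\gamma-3}).
\]
If $\mu_2>\mu_1$, or if $\mu_2=\mu_1$ and $\sigma_2<\sigma_1$, take any $\gamma\in(0,1)$. If $\mu_2=\mu_1$ and $\sigma_2>\sigma_1$, take any $\gamma\in(1,2)$. In these cases $F^\circ$ is eventually positive and tends to zero, so \eqref{H} holds.

If $\mu_2<\mu_1$, then $F^\circ$ is eventually negative for every $\gamma$, and it suffices to make it positive somewhere. We have $F^\circ(0)=0$ and, by \eqref{rep},
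\[
q\,(F^\circ)'(0)=\big(\beta_2\alpha_2^{-\gamma}-\beta_1\alpha_1^{-\gamma}\big)\int_0^\infty t^\gamma e^{-t}dt.
\]
This is positive for small $\gamma$ if $\beta_2>\beta_1$, and for large $\gamma$ if $\alpha_2<\alpha_1$. By \eqref{Droots}, one of the two holds. \qed

\subsection{Proof of Theorem \ref{thm:firm}(iii)}

For $a,s>0$, let $\widehat F_s$ be the least $\psi$-concave majorant of $F_s$ on $[0,\infty)$. We have $F_s(0)=0$, $F_s\to\infty$ and $F_s=o(\psi)$. Hence $\widehat F_s$ is continuous, strictly increasing, zero at the origin, and $o(\psi)$. Suppose that
\begin{equation}\label{gap}
\widehat F_s(\hat z)>F_s(\hat z).
\end{equation}
On the component of $\{\widehat F_s>F_s\}$ that contains $\hat z$, we then have $\widehat F_s=\iota_s+\ell_s\psi$ with $\ell_s>0$ and $\iota_s\ge0$. This component is bounded, as $\widehat F_s=o(\psi)$. So $\iota_s+\ell_s\psi$ majorizes $F_s$ everywhere and touches it on both sides of $\hat z$.

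\begin{lemma}\label{lem:generic}
Suppose that \eqref{gap} and $\iota_s>0$ hold for all $s$ in an open interval $J\subset(0,\infty)$. For almost every $s\in J$, the cost $\iota_s$ produces a double trigger with $x_s<\hat z<b_s$.
\end{lemma}

\begin{proof}
The derivatives $\partial_sF_s$ and $\partial_s^2F_s$ are bounded uniformly in $z$, locally uniformly in $s>0$. For fixed $z$, $\widehat F_s(z)$ is a supremum of two-point averages of $F_s$, over a family that does not depend on $s$. It is therefore locally Lipschitz in $s$, uniformly in $z$, and locally semiconvex in $s$.

Given $s_0\in J$, choose $z_1<\hat z<z_2$ so that $\widehat F_s>F_s$ on $[z_1,z_2]$ for all $s$ near $s_0$. Then $\iota_s$ and $\ell_s$ are fixed linear combinations of $\widehat F_s(z_1)$ and $\widehat F_s(z_2)$. A convex function of one variable has a second-order Taylor expansion almost everywhere. So the same is true of $\iota_s$ and $\ell_s$.

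Fix such an $s$, and consider $\Delta(s,z)=\iota_s+\ell_s\psi(z)-F_s(z)\ge0$. Any zero $z$ of $\Delta(s,\cdot)$ is positive, and $(s,z)$ is a minimum of $\Delta$ in both variables. Hence $\Delta_s=0$ there, and the quadratic form of the second-order expansion is positive semidefinite.

By Lemma \ref{lem:conc}, $\Delta_s=\iota_s'+\ell_s'\psi-\partial_sF_s$ is a strictly convex function of $\psi$. It has at most two zeros, and if there are two, both are simple. Thus $\Delta(s,\cdot)$ has exactly two zeros, and $\Delta_{sz}\ne0$ at both. Positive semidefiniteness now forces $\Delta_{zz}>0$ at both. Since $G/\psi=\ell_s-\Delta/\psi$, they form a double trigger.
\end{proof}

Now assume \eqref{H} and $a=1$. Let $z_M$ maximize $F^\circ$, and choose $\hat z>z_M$ with $\sup_{z\ge\hat z}F^\circ(z)<M$. We have $F^\circ\le F_s\le\Phi$, and $F_s\to F^\circ$ locally uniformly as $s\to0$. For small $s$,
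\[
\widehat F_s(\hat z)\ge F_s(z_M)\ge M>F_s(\hat z),
\]
so \eqref{gap} holds. Since $\Phi=o(\psi)$, for every $\omega>0$ we have $F_s\le M+\omega+\omega\psi$ once $s$ is small. Therefore
\[
M\le\iota_s+\ell_s\psi(z_M)\le\iota_s+\ell_s\psi(\hat z)\le M+o(1).
\]
This gives $\ell_s\to0$ and $\iota_s\to M>0$, so Lemma \ref{lem:generic} applies. Finally, $b_s>\hat z$ and $F_s(b_s)\ge\iota_s$. By the choice of $\hat z$ and local uniform convergence, $b_s\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:half}}

For $\gamma=1$ we have $R_iz=z/q+\mu_iq^{-2}(1-e^{-\beta_iz})$.

(i) The polynomial $\frac12\sigma_2^2x^2+\mu_2x-q$ is negative at $-\beta_1$, so $\beta_2>\beta_1$. Hence
\[
q^2F^\circ(z)=\mu_2-\mu_1+\mu_1e^{-\beta_1z}-\mu_2e^{-\beta_2z}
\]
approaches its nonnegative limit from above, which gives \eqref{H}.

(ii) Since $\mu_1>0$, we have $\psi''(0)=\alpha_1^2-\beta_1^2<0$. Fix $\hat z>0$ with $\psi''(\hat z)<0$. As $\sigma_2\to0$ we have $\beta_2\to\infty$, so $\Phi'(\hat z)\to1/q$ and $\Phi''(\hat z)\to0$. Thus $(\Phi'/\psi')'(\hat z)>0$ for small $\sigma_2$. By Lemma \ref{lem:conc}, $(F_s'/\psi')'(\hat z)>0$ for all $a$ and $s$, and \eqref{gap} follows.

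Suppose that $\iota_s=0$. As $a\le1$, we have $\ell_s\psi\ge F_s\ge F^\circ$. Comparing derivatives at zero, and using the contact point to the right of $\hat z$, we obtain
\[
\frac{\mu_2\beta_2-\mu_1\beta_1}{q^2\psi'(0)}\le\ell_s\le\sup_{z\ge\hat z}\frac{z/q+\mu_2/q^2}{\psi(z)}.
\]
This is impossible once $\sigma_2$ is below a bound that does not depend on $a$ or $s$. Lemma \ref{lem:generic} then applies with $J=(0,\infty)$. \qed

\section{Proofs for the Market Equilibrium}\label{app:eq}

\subsection{Proof of Proposition \ref{prop:gen}}

(i) The flow $\pi$ is convex and decreasing in $s$. By \eqref{V}, $\cV$ is convex and nonincreasing. It is continuous on $[0,\infty)$, because replacing $\pi$ by $\check\pi$ changes $V$ by at most $R_1|\pi-\check\pi|$. So $\cV$ decreases strictly as long as it exceeds its limit, and $\cV(s)=\chi$ has a unique solution $s^*>0$. This determines $c_p$.

For a diffusion absorbed at $0$ with a natural boundary at $\infty$, and a continuous reward $G$ with $G^+=o(\psi)$, the first entry into $\{u=G\}$ is optimal \citep[Section 5]{DK}. Randomization does not raise the value, since $u$ is $q$-excessive. So an optimal rule exists. Any optimal rule $T$ is positive with positive probability, since otherwise $\chi=\int(\Phi-\iota)d\xi\le\lim_{s\to\infty}\cV(s)$. As $y$ is bounded and $\eta>0$, we get $0<\int y\,dm_T<\infty$, and the cap determines $N$.

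(ii) Mark the new economy by a check. In the original units, both changes weakly raise the value of entry at each fixed $c_p$, so $\check c_p\ge c_p$. In our units, $a$ is unchanged, $\check\iota<\iota$ and $\check\chi\le\chi$. Hence $\check s^*\ge s^*$ and $\check\pi\le\pi$.

We use the exchange argument of \citet{Top}. Let $\Pi_t$ be the realized payoff in \eqref{V} from stopping at $t$. The difference
\[
D_t=\check\Pi_t-\Pi_t=e^{-qt}(\iota-\check\iota)-\int_0^{t\wedge\zeta}e^{-qv}(\pi-\check\pi)(Z_v)\,dv
\]
is strictly decreasing on $[0,\infty]$. Let $T$ and $\check T$ be equilibrium rules. Compare $T$ with $T\vee\check T$, compare $\check T$ with $T\wedge\check T$, and add the two inequalities. This gives $\E_\xi[D_{\check T}-D_T;T<\check T]\ge0$, so $\check T\le T$.

(iii) If two distinct rules are optimal, so are their minimum and maximum, because the two pairs have the same total payoff. At such a cap, the equilibrium values of $\E_\xi e^{-T}$ span a nondegenerate interval. By (ii), the intervals for different caps have disjoint interiors. Hence there are at most countably many. \qed

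\subsection{Behavior near a double trigger}

Collect the parameters of the stopping problem in $P=(q,\mu_1,\sigma_1,\mu_2,\sigma_2,\gamma,a,s,\iota)$. Suppose that $P_0$, with $s_0>0$, has a double trigger $(x_0,b_0)$. Fix a compact interval of starting points inside $(x_0,b_0)$.

\begin{lemma}\label{lem:local}
Near $P_0$ there are smooth functions $n,x^+,b^+,b^-$ of $P$, with values $0,x_0,b_0,b_0$ at $P_0$, such that $\partial_\iota n<0<\partial_sn$ and the following holds for the given starting points.
\begin{enumerate}
\item[(a)] If $n<0$, the only optimal rule is $T^-=T_{b^-}$.
\item[(b)] If $n>0$, the only optimal rule is $T^+=T_{x^+,b^+}$.
\item[(c)] If $n=0$, then $b^-=b^+$ and $(x^+,b^+)$ is a double trigger. The optimal rules are the rules $T\le T^-$ that invest only at $x^+$ or $b^+$.
\end{enumerate}
If $n\le0$, then $b^-$ maximizes $G/\psi$. The value $V$ is jointly Lipschitz in the starting point and in $P$.
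\end{lemma}

\begin{proof}
By \eqref{rep}, $G$ is continuous in $(z,P)$, smooth for $z>0$, and polynomially bounded locally uniformly in $P$. Let $\ell_0=\max G/\psi$ at $P_0$. For $(\ell,n,P)$ near $(\ell_0,0,P_0)$, the function $G-\ell\psi-n\varphi$ is negative outside small neighborhoods of $x_0$ and $b_0$, and has negative second derivative inside them. Its maximizers $x$ and $b$ in these neighborhoods, and the maximal values $H_1$ and $H_2$, are smooth in $(\ell,n,P)$.

Since $\partial_\ell H_2=-\psi(b)$, the equation $H_2=0$ defines a smooth function $\ell(n,P)$, with $\partial_n\ell=-\varphi(b)/\psi(b)$. Along it,
\[
\frac{dH_1}{dn}=-\psi(x)\Big(\frac{\varphi(x)}{\psi(x)}-\frac{\varphi(b)}{\psi(b)}\Big)<0 .
\]
So $H_1=0$ defines a smooth function $n(P)$. Let $x^+,b^+$ be the maximizers at $(\ell(n(P),P),n(P),P)$, and let $b^-$ be the upper maximizer at $(\ell(0,P),0,P)$.

Put $n_+=\max\{n(P),0\}$ and $w=\ell(n_+,P)\psi+n_+\varphi$. Then $w\ge G$. The contact set is $\{b^-\}$ if $n(P)<0$, and $\{x^+,b^+\}$ otherwise. Lemma \ref{lem:ver} gives (a)--(c) and $V=R_1\pi+w$, which is Lipschitz.

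Finally, differentiate $H_1=H_2=0$ in $\iota$ or $s$, denoting the derivative by a dot, and eliminate $\dot\ell$:
\[
\Big(\frac{\varphi(x)}{\psi(x)}-\frac{\varphi(b)}{\psi(b)}\Big)\dot n=\frac{\dot G(x)}{\psi(x)}-\frac{\dot G(b)}{\psi(b)} .
\]
The right side is negative for $\dot G=-1$. It is positive for $\dot G=\partial_sF_s$, by Lemma \ref{lem:conc}.
\end{proof}

By the \emph{reduced parameters} we mean $\chi,\zl,\zu$ and the components of $P$ other than $s$.

\begin{lemma}\label{lem:price}
Let $x_0<\zl<\zu<b_0$ and $\chi=\cV(s_0)$. For all nearby reduced parameters the economy is admissible, and $s^*$ is a Lipschitz function of them. The equilibrium value $n^*$ of $n$ is continuous, and strictly increasing in $\Theta$ and in $\kappa$.
\end{lemma}

\begin{proof}
Near $s_0$ the optimal rules of entrants are strictly positive, by Lemma \ref{lem:local}. So $\cV$ is strictly decreasing there. Choose $s_1<s_0<s_2<s_3$ close to $s_0$. The inequalities
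\[
\cV(s_1)>\chi>\cV(s_2)>\cV(s_3)
\]
persist, with a uniform margin, under small perturbations. This gives admissibility and $s^*\in(s_1,s_2)$. By convexity, the slopes of $\cV$ on $[s_1,s_2]$ are bounded away from zero. As $\cV$ is Lipschitz in all parameters, so is $s^*$. Raising $\Theta$ or $\kappa$ strictly lowers $\iota$ and weakly raises $s^*$, as in the proof of Proposition \ref{prop:gen}(ii). Hence it strictly raises $n^*$.
\end{proof}

In particular, for any value of $\Theta$, the choices $I-\kappa=a_2\iota$ and $c_e=a_2\cV(s_0)$ give a tipping point. In our examples we take $\kappa$ and the tax rates positive.

\subsection{Proof of Theorem \ref{thm:tip}}

(i) The equilibrium rules are given by Lemma \ref{lem:local}(c) and Proposition \ref{prop:gen}(i). Each satisfies $T_{x,b}\le T\le T_b$, with $Z_T=x$ on $\{T<T_b\}$. Put $\varpi_T=\E_\xi[e^{-\eta T};T<T_b]$. Then $0\le\varpi_T\le\varpi^+:=\varpi_{T_{x,b}}$, and the upper bound is positive and attained only by $T_{x,b}$. Randomizing between $T_b$ and $T_{x,b}$ gives every value in between.

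Let $m^x$ and $p^x<1$ be the occupation measure and the adoption probability of a firm that starts at $x$ and uses $T_b$. The strong Markov property at $T$ yields
\begin{equation}\label{segment}
m_T=m_{T_{x,b}}+(\varpi^+-\varpi_T)\,m^x,\qquad p(T)=p(T_b)+\varpi_T(1-p^x).
\end{equation}
So the adoption probabilities fill $[p^-,p^+]$, and $p^-<p^+$. For \eqref{bounds}, note that $T_b$ is at least the passage time of the unabsorbed process to $b$, and $T_{x,b}$ is at most its passage time to $x$. From $z$, these times have Laplace transforms $e^{-\alpha_\eta(b-z)}$ and $e^{-\beta_\eta(z-x)}$ at $\eta$.

(ii) By Lemma \ref{lem:price}, the economies are admissible and the price is continuous. A lower cap or a higher subsidy gives $n^*>0$, and the opposite changes give $n^*<0$. By Lemma \ref{lem:local}, the unique equilibrium rule is $T^+$ or $T^-$, respectively. The rule $T^+$ stops below $Z_0$ with positive probability, which no threshold rule does. The limits follow from the continuity of $x^+$ and $b^\pm$.

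(iii) Take $\tau_1=\tau_2$, so that $a=1$. Choose $h>0$ with $e^{-2\beta_\eta h}>1-\omega$. By Theorem \ref{thm:firm}(iii), there is a double trigger with $b>x+2h$ and $e^{-\alpha_\eta(b-x-2h)}<\omega$. Apply Lemma \ref{lem:price} with $[\zl,\zu]=[x+h,x+2h]$, and use \eqref{bounds}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Assume (a). Theorem \ref{thm:firm}(i) and Proposition \ref{prop:gen}(i) give (b), (c) and (d). Each of $s^*$ and $b$ is the unique zero, with a strict change of sign, of a function that depends continuously on the cap. So both are continuous in the cap. With $\psi_\eta(z)=e^{\alpha_\eta z}-e^{-\beta_\eta z}$, we have
\begin{equation}\label{pb}
p(T_b)=\int\min\{1,\psi_\eta(z)/\psi_\eta(b)\}\,\xi(dz),
\end{equation}
and (e) follows.

If (a) fails, Theorems \ref{thm:firm}(ii) and \ref{thm:tip} refute (c), (d) and (e). Under single crossing, \eqref{A} shows that $\cA[G]$ has at most one zero, which excludes a double trigger. So (b) fails as well. \qed

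\section{Proofs for Taxes and the Regulator}\label{app:policy}

\subsection{Proof of Theorem \ref{thm:tax}}

\textit{Step 1: a comparison.} Mark the economy with the higher tax by a check, and evaluate both economies at their equilibrium prices. Then $\check a<a$, while $\Phi$, $\iota$ and $\chi$ are unchanged. Free entry gives
\begin{equation}\label{zero}
\int D\,d\xi=0,\qquad D:=\check V-V .
\end{equation}
The ratio $\check\pi/\pi=(\check a/a)\big((1+sz)/(1+\check sz)\big)^\gamma$ is below one near zero, and is either constant or strictly monotone. So $\check\pi-\pi$ is first negative and then, possibly, positive.

Suppose that $b$ and $\check b$ maximize $G/\psi$ and $\check G/\psi$, with positive maxima $\ell$ and $\check\ell$. By Lemma \ref{lem:ver}, $u=\ell\psi$ on $[0,b]$ and $\check u=\check\ell\psi$ on $[0,\check b]$. On $[0,b\wedge\check b]$ we thus have $(q-\cL_1)D=\check\pi-\pi$ and $D(0)=0$. By \eqref{A}, on this interval
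\begin{equation}\label{shape}
\cA[D]\ \text{ starts at zero, decreases strictly, and then possibly increases strictly.}
\end{equation}
We claim that
\begin{equation}\label{claim}
\check b\le b\ \text{ and }\ \cA[G](\check b)\le0\qquad\Longrightarrow\qquad D<0\ \text{ on }(0,\check b).
\end{equation}
Indeed, at $\check b$ the function $\check V$ agrees with $\Phi-\iota$ to first order from the left. So $D$ agrees there with $G-\ell\psi$ to first order. Hence $D(\check b)\le0$ and $\cA[D](\check b)=\cA[G](\check b)\le0$. By \eqref{shape}, $\cA[D]<0$ on $(0,\check b)$. Then $D/\psi$ increases strictly to a nonpositive value, which proves \eqref{claim}.

\textit{Step 2: proof of (i).} Suppose that $\check b\le b$. Since $\cA[G]\le0$ on $[0,b]$, \eqref{claim} applies. On $[\check b,\infty)$ we have $D=\Phi-\iota-V\le0$. Moreover $\xi((0,\check b))>0$, because equilibrium rules are positive with positive probability. This contradicts \eqref{zero}. Hence $\check b>b$, and \eqref{pb} gives $p(T_{\check b})<p(T_b)$.

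\textit{Step 3: proof of (ii).} Start from the tipping point of Theorem \ref{thm:tip}(iii), with double trigger $(x,b)$, and raise $\tau_1$ slightly. We show that $\check n^*>0$. If not, Lemma \ref{lem:local} gives a maximizer $\check b$ of $\check G/\psi$ close to $b$. In particular $\check b>\zu$.

If $\check b\le b$, then $\cA[G](\check b)\le0$, because the maximum at $b$ is nondegenerate. Now \eqref{claim} contradicts \eqref{zero}. If $\check b>b$, note that $D\ge0$ at $x$ and at $b$, since $V=\Phi-\iota$ at these points. By \eqref{shape}, $D/\psi$ increases strictly and then possibly decreases strictly on $(0,b]$. So $D>0$ on $(x,b)$, which again contradicts \eqref{zero}.

Thus $\check n^*>0$. Fix a tax increase below $\omega$ that is so small that $p(T^+)>1-\omega$ in the checked economy. Now raise the cap in both economies by the same small amount. The checked economy keeps $\check n^*>0$ and $p(T^+)>1-\omega$. The other has $n^*<0$ and $p(T^-)<\omega$. Both are admissible and have unique equilibria, by Lemmas \ref{lem:local} and \ref{lem:price}. \qed

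\subsection{Proof of Theorem \ref{thm:reg}}

In any equilibrium $Y=E/\lambda$, so
\begin{equation}\label{welfare}
\Omega=\frac E\lambda\Big(1-\frac r\Theta\,\bar k(m_T)\Big)-\Gamma E^2,\qquad
\bar k(m)=\frac{\int z^{-1}y\,dm}{\int y\,dm}.
\end{equation}
By \eqref{profits}, $\bar k(m)$ depends only on $m$, $s$ and $\gamma$.

\textit{Step 1: at a tipping point, $\bar k(m_T)$ is strictly decreasing in $\varpi_T$.} For $l\in\{0,x\}$, the process started at $z$, killed at rate $\eta$ and on leaving $(l,b)$, has occupation density
\begin{equation}\label{green}
z'\mapsto c_l\,\psi_\eta(z\wedge z'-l)\,\varphi_\eta(z\vee z')\,\mathfrak m(z'),\qquad l<z'<b .
\end{equation}
Here $c_l>0$ is the inverse Wronskian, and $\varphi_\eta(z)=e^{\beta_\eta(b-z)}-e^{-\alpha_\eta(b-z)}$ is decreasing \citep[Chapter II]{BS}. Therefore $dm_{T_{x,b}}/dm^x$ vanishes on $(0,x]$, and on $(x,b)$ it is a positive multiple of
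\[
\int\psi_\eta(z\wedge z'-x)\,\frac{\varphi_\eta(z\vee z')}{\varphi_\eta(z')}\,\xi(dz).
\]
The integrand increases in $z'$ up to $z$ and is constant afterwards. So this density is nondecreasing and not constant. Under the probability law proportional to $y\,dm^x$, its covariance with $1/z'$ is strictly negative. Equivalently, $\bar k(m_{T_{x,b}})<\bar k(m^x)$. By \eqref{segment}, $\bar k(m_T)$ is a weighted average of these two numbers, and the weight of the second decreases strictly in $\varpi_T$.

\textit{Step 2: choice of parameters.} Take the reduced parameters of a tipping point from Theorem \ref{thm:tip}(iii). Nearby, define
\[
g^\pm=1-\frac r\Theta\,\bar k(m_{T^\pm}),\qquad \Omega^\pm(E)=\frac E\lambda\,g^\pm-\Gamma E^2,
\]
using the rules $T^\pm$ of Lemma \ref{lem:local} at $s=s^*$, whatever the sign of $n^*$. By \eqref{green} and Lemmas \ref{lem:local} and \ref{lem:price}, the $g^\pm$ are locally Lipschitz in the parameters. They depend on $E$ only through $\Theta$.

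Let $\bar k^+<\bar k^-$ be the values of $\bar k(m_{T^\pm})$ at the tipping point. Choose any $\theta>r\bar k^+$, and set $I-\kappa$ and $c_e$ so that the tipping point occurs at $\Theta=\theta$, that is, at $E=\overline E$. The values $g_0^\pm=1-r\bar k^\pm/\theta$ satisfy $g_0^+>\max\{g_0^-,0\}$. Choose $\Gamma$ and $E_1<\overline E<E_2$ with
\[
\max\{g_0^-,0\}<2\lambda\Gamma E_1<2\lambda\Gamma E_2<g_0^+ ,
\]
and fix $E_3=2/(\lambda\Gamma)>E_2$. By \eqref{welfare}, every equilibrium with $E\ge E_3$ has negative welfare, also for nearby values of $\lambda$ and $\Gamma$.

Let $\rho$ be small, and let the other parameters be close to the chosen ones. Then $\Theta$ stays close to $\theta$ for all $E\in[0,E_3]$, so Lemmas \ref{lem:local} and \ref{lem:price} apply on this whole range. There the $g^\pm$ are uniformly close to $g_0^\pm$, with Lipschitz constant $O(\rho)$ in $E$. Hence the derivative of $\Omega^\pm$ is, almost everywhere, uniformly close to $g_0^\pm/\lambda-2\Gamma E$. It follows that
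\begin{equation}\label{mono}
\begin{gathered}
\Omega^+\text{ increases strictly on }[0,E_2],\qquad \Omega^-\text{ decreases strictly on }[E_1,E_3],\\
\Omega^-<\Omega^+\text{ on }(0,E_3].
\end{gathered}
\end{equation}
Fix such a $\rho>0$. The function $n^*$ is strictly decreasing in $E$, and at the chosen parameters it vanishes at $\overline E$. So $n^*(E_1)>0>n^*(E_2)$. These inequalities and \eqref{mono} hold on an open neighborhood of the chosen point in the space of all parameters. This is the required set.

\textit{Step 3: the optimum.} On this set, $n^*$ has a unique zero $E^\dagger\in(E_1,E_2)$, and the economy there is a tipping point by Lemma \ref{lem:local}(c). For $E<E^\dagger$, the unique equilibrium has welfare $\Omega^+(E)$, which increases strictly to $\Omega^+(E^\dagger)>0$. For $E^\dagger<E\le E_3$, welfare is
\[
\Omega^-(E)<\Omega^-(E^\dagger)<\Omega^+(E^\dagger).
\]
Beyond $E_3$ it is negative. At $E^\dagger$, Step 1 shows that $T_{x,b}$ yields $\Omega^+(E^\dagger)$ and every other equilibrium yields less. This proves (i) and (ii).

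For the last claim, choose $\theta\in(r\bar k^+,r\bar k^-)$ in Step 2. Then $g_0^-<0$, and so $\Omega^-(E^\dagger)<0$ when $\rho$ and the neighborhood are small enough. \qed

\end{document}
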